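\documentclass[aip,cha,reprint,onecolumn,amsmath,amssymb]{revtex4-2}

\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Currents first: a short proof of the lower bound $0.6929077\ldots$ on the critical connectivity
of Kuramoto networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Kuramoto model, synchronization, critical connectivity, sums of squares}

\begin{abstract}
O'Keeffe proved that networks of identical Kuramoto oscillators can have strictly stable nonsynchronous
states at connectivities arbitrarily close to $\mu_0=0.6929077\ldots$, a number defined by a polynomial of
degree eight. His proof, and a later version by Huang, correct an approximate equilibrium in two stages and
then establish its stability by numerical estimates. We give a short proof of the same theorem that needs
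neither step. We keep O'Keeffe's limiting pattern of links, but prescribe the currents on the links and read
off the link densities from them. This makes every configuration of eight clusters, two near each corner of
a square, an exact equilibrium for suitable densities. Stability at suitable phases then follows from one
sum-of-squares identity, in which only one coefficient has a sign that needs checking. The polynomial of
degree eight decides that sign. The proof is self-contained and can be checked by hand.
\end{abstract}

\maketitle

\begin{quotation}
\noindent\textbf{Identical oscillators can lock into a stable pattern other than synchrony even when each of
them is coupled to $69\%$ of the rest. The densest known examples are only barely stable, and verifying them
has required careful numerical bounds. Here we view such a pattern as a current circulating around the
network. If the current is chosen first and the wiring second, the forces balance automatically. Stability
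then comes down to comparing two explicit numbers: the stiffness that the pattern supplies, and the stiffness
that it needs.}
\end{quotation}

\section{Introduction}\label{sec:intro}

How densely can identical oscillators be wired together and still have a stable alternative to synchrony?
On a simple graph with $n$ vertices and adjacency matrix $A$, the Kuramoto equations
\begin{equation}
\dot\theta_j=\sum_{k=1}^nA_{jk}\sin(\theta_k-\theta_j)
\label{eq:kuramoto}
\end{equation}
describe gradient descent on the energy
\[
V(\theta)=\sum_{j<k}A_{jk}\bigl[1-\cos(\theta_j-\theta_k)\bigr].
\]
A state is \textit{stable} if it is a local minimum of $V$, and \textit{strictly stable} if the minimum is
strict up to a common rotation of all phases. It is \textit{synchronous} if all phases agree modulo $2\pi$.
A graph of minimum degree $\delta$ has \textit{connectivity} $\delta/(n-1)$. The \textit{critical
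connectivity} $\mu_c$ is the infimum of those $\mu$ for which connectivity at least $\mu$ forces every stable
state to be synchronous.

Taylor~\cite{Taylor} showed that $\mu_c<1$. The upper bound later fell to $3/4$~\cite{KST}, then strictly
below it~\cite{LZ}, and then to $0.717$~\cite{OKupper}. On the other side, examples on rings and other
circulant graphs raised the lower bound from $0.6809$ to $0.6838$~\cite{WSG,CM,TSS,YTT}, and
Canale~\cite{Canale} reached $11/16$. O'Keeffe~\cite{OK} then proved the following.

\begin{theorem}[Main result]\label{thm:main}
Let $q_*=0.6505691669\ldots$ be the unique root in $(0,1)$ of
\begin{equation}
p(q)=9q^8+72q^7+288q^6+448q^5+470q^4+88q^3-208q^2-128q-15,
\label{eq:poly}
\end{equation}
and put
\[
\mu_0=\frac{4+2q_*}{7+q_*}=0.6929077063\ldots.
\]
For each $\epsilon>0$ there exist arbitrarily large simple graphs of connectivity greater than
$\mu_0-\epsilon$ on which Eq.~\eqref{eq:kuramoto} has a strictly stable nonsynchronous state. In particular,
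$\mu_c\ge\mu_0$.
\end{theorem}

O'Keeffe~\cite{OKexact} and Huang~\cite{Huang} have since given independent computer-assisted proofs that
$\mu_c=\mu_0$. This paper concerns only the lower bound, Theorem~\ref{thm:main}, for which it gives a simpler
proof. The decimals in the statement are quoted from Ref.~\onlinecite{OK} and play no part in the argument.

O'Keeffe starts from four clusters a quarter turn apart, a marginal state studied by Townsend, Stillman and
Strogatz~\cite{TSS}. He splits three of the clusters slightly and thins some links to a density $q$.
Splitting upsets the equilibrium, so the densities are corrected twice, first by a table of first-order
terms and then along a spanning path. Stability is reduced to three minors of a matrix, which are bounded by
interval arithmetic. The simplest earlier proof that we know is Huang's (Sec.~3 of Ref.~\onlinecite{Huang}).
It replaces interval arithmetic by explicit rational estimates, and O'Keeffe's random graphs by deterministic
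ones. It retains both corrections and the three sign conditions, and it needs numerical enclosures of $q_*$
and of a second parameter.

Our main idea is to \emph{choose the currents first and the densities second}. Equilibrium then holds
identically in the phases, which leaves the phases free to be chosen for stability. We use this freedom to
make the limiting Hessian a sum of squares, for all $0<q<q_*$ at once. Table~\ref{tab:compare} compares the
three proofs.

Several ingredients are borrowed. The limiting masses and links, the splitting ratio, and the rescaling and
elimination of the breathing modes are O'Keeffe's~\cite{OK}. The passage to finite graphs, including the use
of angles with rational sine and cosine, follows Huang~\cite{Huang}, and its prototype is Canale's
construction~\cite{Canale}. Reading an equilibrium as a conserved current is standard~\cite{DCJ,MTW}. We
prove everything that we use.

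\begin{table}[t]
\caption{The steps in three proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\small
\begin{ruledtabular}
\begin{tabular}{llll}
step & O'Keeffe~\cite{OK} & Huang~\cite{Huang} & this paper\\
\hline
equilibrium & two corrections & two corrections & one exact formula\\
densities at most $1$ & tuned constant, interval bounds & tuned constant, rational bounds & a common factor\\
stability & three minors, interval bounds & three signs, rational bounds & one sum of squares\\
enclosure of $q_*$ & needed & needed & not needed\\
range of $q$ treated & within $0.05$ below $q_*$ & within $0.01$ below $q_*$ & $0<q<q_*$\\
finite graphs & random shifts, Fourier bounds & cliques and residues & as in Ref.~\onlinecite{Huang}\\
\end{tabular}
\end{ruledtabular}
\end{table}

\section{From networks to currents}\label{sec:macro}

\paragraph*{Macrostates.} Following Ref.~\onlinecite{OK}, we describe a network and a state on it by a
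\textit{macrostate} $T=(x,\varphi,P)$. This is a finite list of clusters $a$, with masses $x_a>0$ summing to
one, phases $\varphi_a$, and link densities $P_{ab}=P_{ba}\in[0,1]$. Our clusters will be cliques, so we
always take $P_{aa}=1$. Different clusters may have the same phase. The \textit{degree} of $T$ is
\[
\mu(T)=\min_a\sum_bx_bP_{ab}.
\]

\paragraph*{What a macrostate must satisfy.} We ask for three properties:
\begin{subequations}\label{eq:three}
\begin{align}
&\sum_bx_ax_bP_{ab}\sin(\varphi_b-\varphi_a)=0&&\text{for every }a,\label{eq:balance}\\
&Q(y):=\sum_{a<b}x_ax_bP_{ab}\cos(\varphi_a-\varphi_b)(y_a-y_b)^2>0&&\text{for every nonconstant }y,
\label{eq:macro}\\
&\cos(\varphi_a-\varphi_b)>-x_{\min}&&\text{whenever }P_{ab}>0,\label{eq:micro}
\end{align}
\end{subequations}
where $x_{\min}$ is the smallest mass. The first is equilibrium, and the second is stability against rigid
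motions of the clusters. The third says that no link is much longer than a quarter turn, which will let each
clique hold itself together. Section~\ref{sec:blowup} turns such macrostates into graphs when their masses
and densities are rational.

\paragraph*{Currents.} Suppose that, for $a\ne b$, the products $x_ax_bP_{ab}$ are a fixed positive multiple
of weights $K_{ab}$. Call $K_{ab}\sin(\varphi_b-\varphi_a)$ the \textit{current} from $a$ to $b$. Then
Eq.~\eqref{eq:balance} is Kirchhoff's law: no net current leaves any cluster. On a link about a quarter turn
long the sine is close to $1$. We may therefore prescribe the current on such a link, and divide by the sine
to obtain its weight.

\section{The split states: balance by design}\label{sec:states}

\subsection{Clusters, currents and densities}\label{sec:anatomy}

Fix $q\in(0,1)$ and write
\[
S=\frac{1+q}2,\qquad D=\frac{1-q}2,\qquad\text{so that}\qquad S+D=1,\quad S-D=q.
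\]
We use eight clusters $(g,\sigma)$, labeled by a \textit{corner} $g\in\{0,1,2,3\}$, read modulo $4$, and a
sign $\sigma=\pm1$. Their phase vector $\varphi\in\R^8$ may be any point near the \textit{square}
$\varphi^0$, defined by $\varphi^0_{g,\sigma}=g\pi/2$. \textit{Side} $g$ consists of the four links from
corner $g$ to corner $g+1$. Put
\[
(m_0,m_1,m_2,m_3)=(S,1,1,1),\qquad (D_0,D_1,D_2,D_3)=(0,D,D,0).
\]
A cluster $a$ at corner $g$ has size $m_a=m_g$ and mass $x_a=m_a/(7+q)$. These masses sum to one.

Opposite corners are not linked. The two clusters at corner $g$ are linked with weight $m_g^2$, so the
current from $(g,-)$ to $(g,+)$ is
\[
I_g=m_g^2\sin(\varphi_{g,+}-\varphi_{g,-}).
\]
On the link from $(g,\sigma)$ to $(g+1,\tau)$ we prescribe the current $J$, and with it the weight $K$:
\begin{equation}
J_g^{\sigma\tau}=S+\sigma\tau D_g+\tfrac12\sigma I_g,\qquad
K_{(g,\sigma),(g+1,\tau)}=\frac{J_g^{\sigma\tau}}{\sin(\varphi_{g+1,\tau}-\varphi_{g,\sigma})}.
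\label{eq:current}
\end{equation}
All weights are symmetric, $K_{ba}=K_{ab}$. Finally, fix $\gamma\in(0,1)$ and set
\begin{equation}
P_{ab}=\frac{\gamma K_{ab}}{m_am_b}\qquad(a\ne b).
\label{eq:density}
\end{equation}
Thus $x_ax_bP_{ab}=\gamma K_{ab}/(7+q)^2$. The factor $\gamma$ keeps these densities below one, and has no
effect on Eqs.~\eqref{eq:balance} and~\eqref{eq:macro}. We write $T(\varphi)$ for the resulting triple
$(x,\varphi,P)$.

\begin{lemma}[Balance]\label{lem:balance}
Fix $q,\gamma\in(0,1)$. For every $\varphi$ in a neighborhood of $\varphi^0$, $T(\varphi)$ is a macrostate
satisfying Eqs.~\eqref{eq:balance} and~\eqref{eq:micro}. It depends continuously on $\varphi$, and
\[
\mu\bigl(T(\varphi^0)\bigr)\ge\gamma\,\frac{4+2q}{7+q}.
\]
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:current}, cluster $(g,\sigma)$ sends the current $2S+\sigma I_g$ to the next corner. It
receives $2S$ from the previous corner and $\sigma I_g$ from its partner. This is Eq.~\eqref{eq:balance}.

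At $\varphi^0$ every $I_g$ is $0$ and every denominator in Eq.~\eqref{eq:current} is $1$. The links with
$\sigma\ne\tau$ on sides $1$ and $2$ then have density $\gamma q$, and all other links between distinct
clusters have density $\gamma$. Every link has cosine $0$ or $1$. By continuity, near $\varphi^0$ these
densities stay in $(0,1)$ and Eq.~\eqref{eq:micro} holds.

For the degree at $\varphi^0$, take a cluster at corner $1$, $2$ or $3$, and count in units of
$\gamma/(7+q)$. Its own corner contributes at least $2$ and each adjacent corner contributes $1+q$, for a
total of at least $4+2q$. At corner $0$ the total is at least $(1+q)+2+2>4+2q$.
\end{proof}

\subsection{Why splitting stabilizes: a sum of squares}\label{sec:squares}

It remains to find phases that satisfy Eq.~\eqref{eq:macro}. We split corners $1$, $2$ and $3$ by angles of
order $s$, and shift each corner by an angle of order $s^2$:
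\begin{equation}
\varphi_{g,\sigma}(s)=\frac{g\pi}2+\sigma sw_g+s^2t_g,\qquad (w_0,w_1,w_2,w_3)=(0,1,w,1).
\label{eq:phases}
\end{equation}
The splitting ratio $w$, and three other constants, are given by
\begin{equation}
w=\frac{\sqrt{q^2+6q+1}}{1+q},\qquad \alpha=S-Dw,\qquad\beta=Sw-D,\qquad h=2+w^2-2(S+\alpha)^2.
\label{eq:constants}
\end{equation}
The formula for $w$ is the first of O'Keeffe's two neutrality conditions, which we impose at every $q$. It
says that $S^2w^2+D^2=2S^2$, or equivalently that
\begin{equation}
\beta^2=2\alpha S.
\label{eq:beta}
\end{equation}

For $s>0$, every displacement of the clusters can be written uniquely as
\[
y_{g,\sigma}=\eta_g+\sigma s\zeta_g.
\]
Here $\eta_g$ turns corner $g$ as a whole, while the \textit{breathing mode} $\zeta_g$ moves its two clusters
apart. Let $d_g=\eta_g-\eta_{g+1}$, so that $d_0+d_1+d_2+d_3=0$, and put
\[
\ell_1=Sd_0+\alpha d_1,\qquad \ell_2=\beta(d_1+d_2),\qquad \ell_3=\alpha d_2+Sd_3.
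\]
Let $Q_s$ be the form $Q$ of $T(\varphi(s))$, with the positive factor $\gamma/(7+q)^2$ removed:
\[
Q_s(y)=\sum_{a<b}K_{ab}\cos(\varphi_a-\varphi_b)(y_a-y_b)^2.
\]

\begin{lemma}[Sum of squares]\label{lem:squares}
For each $q\in(0,1)$ there are shifts $t_0,\dots,t_3$, independent of $s$, such that as $s\to0$
\begin{equation}
\frac{Q_s(y)}{4s^2}\longrightarrow
S^2\zeta_0^2+\sum_{g=1}^3(\zeta_g+\ell_g)^2+\beta^2(d_0+d_2)^2+\frac h4\sum_{g=0}^3d_g^2,
\label{eq:sos}
\end{equation}
coefficient by coefficient, as quadratic forms in $(\eta,\zeta)$.
\end{lemma}

The proof is a short calculation, given in full in Appendix~\ref{app:squares}. Its meaning is as follows.
Splitting gives the four sides a total stiffness $\sum_gw_g^2=2+w^2$, and the shifts let us share this total
among the sides in any way we like. Relaxing the breathing modes lowers the form by $\sum_g\ell_g^2$, and a
total stiffness of $2(S+\alpha)^2$, suitably shared, is enough to cover this loss. The \textit{margin} $h$ is
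what remains.

\subsection{The margin and the number $\mu_0$}\label{sec:margin}

The coefficients of the polynomial~\eqref{eq:poly} change sign once, so by Descartes' rule it has exactly one
positive root. Since $p(0)=-15$ and $p(1)=1024$, this root $q_*$ lies in $(0,1)$, and $p<0$ on $(0,q_*)$. We
need nothing else about $q_*$.

\begin{lemma}[Margin]\label{lem:margin}
If $0<q<q_*$, then $h>0$.
\end{lemma}

\begin{proof}
Since $2(S+\alpha)=2(1+q)-(1-q)w$, we have
\[
2h=4(1-q^2)w+(1+2q-q^2)w^2-4q(q+2).
\]
Substituting for $w$ gives $2(1+q)^2h=U-N$, where
\begin{align*}
U&=4(1-q)(1+q)^2\sqrt{q^2+6q+1}>0,\\
N&=4q(q+2)(1+q)^2-(1+2q-q^2)(q^2+6q+1)=5q^4+20q^3+8q^2-1.
\end{align*}
Their squares are
\begin{align*}
U^2&=16\,(q^8+8q^7+12q^6-8q^5-26q^4-8q^3+12q^2+8q+1),\\
N^2&=25q^8+200q^7+480q^6+320q^5+54q^4-40q^3-16q^2+1.
\end{align*}
Hence $N^2-U^2=p(q)<0$, and so $U>N$.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

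\subsection{Building the networks}\label{sec:blowup}

To obtain a graph we replace each cluster by a clique, and link the cliques so that all vertices of one
clique have equally many neighbors in another.

\begin{lemma}[Blow-up]\label{lem:blowup}
Let $T$ be a macrostate with rational masses and densities that satisfies Eqs.~\eqref{eq:three}. For
infinitely many $n$ there is a simple graph on $n$ vertices, of minimum degree $n\mu(T)-1$, with a strictly
stable state in which each cluster $a$ consists of $nx_a$ vertices at phase $\varphi_a$.
\end{lemma}

Appendix~\ref{app:blowup} gives the proof.

\subsection{Choosing the parameters}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\epsilon>0$, choose rational numbers $q\in(0,q_*)$ and $\gamma\in(0,1)$ with
\[
\gamma\,\frac{4+2q}{7+q}>\mu_0-\epsilon.
\]
By Lemma~\ref{lem:balance}, $\varphi^0$ has an open neighborhood $\Omega\subset\R^8$ on which $T(\varphi)$ is
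a nonsynchronous macrostate of degree greater than $\mu_0-\epsilon$ that satisfies Eqs.~\eqref{eq:balance}
and~\eqref{eq:micro}.

Next we find a point of $\Omega$ that satisfies Eq.~\eqref{eq:macro}. Adding a constant to $y$ does not
change $Q_s(y)$, so we may take $\eta_0=0$. By Lemma~\ref{lem:margin}, $h>0$. The limit in
Eq.~\eqref{eq:sos} is therefore nonnegative. It vanishes only if every $d_g$ is zero, which forces $\eta=0$
and then $\zeta=0$. Thus it is positive definite in the seven remaining variables. Positive definiteness is
an open condition, so for small $s>0$ the point $\varphi(s)\in\Omega$ satisfies Eq.~\eqref{eq:macro}.

For the same reason, the points of $\Omega$ that satisfy Eq.~\eqref{eq:macro} form an open set, and we have
just seen that it is not empty. The angles $2\arctan r+2\pi k$, with $r\in\mathbb Q$ and $k\in\Z$, are dense
in $\R$ and have rational sine and cosine. Choose a point $\varphi$ of this open set whose eight coordinates
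are all of this kind. Then $T(\varphi)$ has rational masses and, by Eqs.~\eqref{eq:current}
and~\eqref{eq:density}, rational densities.

Lemma~\ref{lem:blowup}, applied to $T=T(\varphi)$, gives arbitrarily large graphs with a strictly stable
nonsynchronous state. Their connectivity $(n\mu(T)-1)/(n-1)$ tends to $\mu(T)$, so it exceeds
$\mu_0-\epsilon$ for large $n$. As $\epsilon$ was arbitrary, $\mu_c\ge\mu_0$.
\end{proof}

\section{Discussion}

\paragraph*{Why one sign is enough.} Reference~\onlinecite{OK} identifies two modes that become neutral at
$q_*$, each of which turns a corner against the opposite one. In our coordinates they are $\eta=(1,0,-1,0)$
and $\eta=(0,1,0,-1)$. Both have $d_0+d_2=0$ and $d_g^2=1$ for every $g$, so for both the minimum of the
limit~\eqref{eq:sos} over $\zeta$ is exactly $h$. The earlier proofs hold $w$ at its critical value while
lowering $q$. The two modes then have different energies, and these must be estimated along with the coupling
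to a third mode. Letting $w$ vary with $q$ keeps the two energies equal, and our choice of shifts removes the
coupling.

\paragraph*{What is not addressed.} We choose $s$ and the rational phases by continuity, so we obtain no
explicit bound on the size of the graphs. Nor does the argument shorten the proofs that
$\mu_c\le\mu_0$~\cite{OKexact,Huang}. It would be interesting to know whether a similar accounting of
stiffness can simplify those proofs near the square.

\section*{Methods}

The proof and the text were produced by an AI system (Claude, Anthropic). No step relies on computer algebra
or numerical computation. The argument has not been formalized in a proof assistant.

\appendix

\section{Proof of the sum-of-squares lemma}\label{app:squares}

We expand $Q_s$ for arbitrary shifts, complete the squares, and then choose the shifts. Throughout, $O(s^3)$
refers to the coefficients of a quadratic form in $(\eta,\zeta)$, or to a scalar, with $q$ and the $t_g$
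fixed.

\subsection{One corner and one side}

The link inside corner $g$ contributes
\[
m_g^2\cos(2sw_g)\,(2s\zeta_g)^2=4s^2m_g^2\zeta_g^2+O(s^3)
\]
to $Q_s$. The link from $(g,\sigma)$ to $(g+1,\tau)$ spans the angle $\pi/2-\psi$ modulo $2\pi$, where
\[
\psi=s(\sigma w_g-\tau w_{g+1})+s^2(t_g-t_{g+1}).
\]
By Eq.~\eqref{eq:current}, its weight times its cosine is $J_g^{\sigma\tau}\tan\psi$. Now
$\tan\psi=\psi+O(s^3)$. Also $\frac12I_g=sw_g+O(s^3)$, because $m_g=1$ whenever $w_g\ne0$. So this link
contributes
\[
\bigl[S+\sigma\tau D_g+s\sigma w_g\bigr]
\bigl[s(\sigma w_g-\tau w_{g+1})+s^2(t_g-t_{g+1})\bigr]
\bigl[d_g^2+2sd_g(\sigma\zeta_g-\tau\zeta_{g+1})\bigr]+O(s^3).
\]
Sum over the four choices of $(\sigma,\tau)$. Every term that is odd in $\sigma$ or in $\tau$ cancels, and
this includes all terms of order $s$. Side $g$ therefore contributes
\begin{equation}
4s^2\Bigl\{\kappa_gd_g^2+2d_g\bigl[(Sw_g-D_gw_{g+1})\zeta_g+(Sw_{g+1}-D_gw_g)\zeta_{g+1}\bigr]\Bigr\}+O(s^3),
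\label{eq:side}
\end{equation}
where its \textit{stiffness} is
\begin{equation}
\kappa_g=w_g^2+S(t_g-t_{g+1}).
\label{eq:kappa}
\end{equation}
For $g=0,1,2,3$ the square bracket in Eq.~\eqref{eq:side} equals, in turn,
\[
S\zeta_1,\qquad\alpha\zeta_1+\beta\zeta_2,\qquad\beta\zeta_2+\alpha\zeta_3,\qquad S\zeta_3.
\]
The mixed terms thus add up to $2\sum_{g=1}^3\ell_g\zeta_g$. Adding the four corners and the four sides, and
completing the squares in $\zeta$, we find
\begin{equation}
\lim_{s\to0}\frac{Q_s(y)}{4s^2}
=S^2\zeta_0^2+\sum_{g=1}^3(\zeta_g+\ell_g)^2+\sum_{g=0}^3\kappa_gd_g^2-\sum_{g=1}^3\ell_g^2.
\label{eq:limit}
\end{equation}

\subsection{Sharing out the stiffness}

Expanding, and using Eq.~\eqref{eq:beta} in the middle line, gives
\begin{align*}
\ell_1^2&=(S+\alpha)(Sd_0^2+\alpha d_1^2)-\alpha S(d_1-d_0)^2,\\
\ell_2^2&=2\alpha S(d_1+d_2)^2,\\
\ell_3^2&=(S+\alpha)(\alpha d_2^2+Sd_3^2)-\alpha S(d_2-d_3)^2.
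\end{align*}
Because the $d_g$ sum to zero, the numbers $d_2-d_3$ and $d_1-d_0$ have sum $2(d_1+d_2)$ and difference
$2(d_0+d_2)$. Their squares therefore add up to $2(d_1+d_2)^2+2(d_0+d_2)^2$, and so
\begin{equation}
\sum_{g=1}^3\ell_g^2=(S+\alpha)\bigl(Sd_0^2+\alpha d_1^2+\alpha d_2^2+Sd_3^2\bigr)-\beta^2(d_0+d_2)^2.
\label{eq:loss}
\end{equation}
This tells us which stiffnesses to ask for:
\begin{equation}
\kappa_0=\kappa_3=S(S+\alpha)+\frac h4,\qquad \kappa_1=\kappa_2=\alpha(S+\alpha)+\frac h4.
\label{eq:choice}
\end{equation}
By the definition of $h$, their sum is $2(S+\alpha)^2+h=\sum_gw_g^2$. Hence the recursion $t_0=0$,
$t_{g+1}=t_g-(\kappa_g-w_g^2)/S$ returns to $0$ after four steps, and defines shifts that satisfy
Eq.~\eqref{eq:kappa} on all four sides. Substituting Eqs.~\eqref{eq:loss} and~\eqref{eq:choice} into
Eq.~\eqref{eq:limit} gives Eq.~\eqref{eq:sos}, which proves Lemma~\ref{lem:squares}.\qed

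\section{Proof of the blow-up lemma}\label{app:blowup}

The graph and the decomposition below are those of Sec.~3.4 of Ref.~\onlinecite{Huang}.
Condition~\eqref{eq:micro} shortens the final estimate.

\emph{The graph.} Let $L$ be a common denominator of the densities, and take any $n$ for which every $nx_a$
is a multiple of $L$. Divide the vertices $1,\dots,n$ into consecutive blocks of sizes $nx_a$, one for each
cluster, and make each block a clique. Join a vertex $j$ of block $a$ to a vertex $k$ of block $b\ne a$ when
the remainder of $j+k$ modulo $L$ is less than $LP_{ab}$. This rule is symmetric, so the graph is simple and
undirected.

\emph{Degree and equilibrium.} Each block contains all residues modulo $L$ equally often. Every vertex of
block $a$ therefore has exactly $nx_bP_{ab}$ neighbors in block $b\ne a$, as well as $nx_a-1$ in its own
block. So the minimum degree is $n\mu(T)-1$. Give the vertices of block $a$ the phase $\varphi_a$. By
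Eq.~\eqref{eq:balance}, the resulting state $\theta$ is a critical point of $V$.

\emph{Stability.} The Hessian form of $V$ at $\theta$ is
\[
H(u)=\sum_{j<k}A_{jk}\cos(\theta_j-\theta_k)(u_j-u_k)^2.
\]
For $j$ in block $a$ write $u_j=y_a+z_j$, where $z$ sums to zero on every block. The sum of $z_j-z_k$ over
the edges from one block to another vanishes, since all vertices of a block lie on equally many of these
edges. There are thus no cross terms between $y$ and $z$, and
\[
H(u)=n^2Q(y)+H(z).
\]
The clique on block $a$ contributes $nx_a\sum_{j\in a}z_j^2$ to $H(z)$, so the cliques together contribute at
least $nx_{\min}|z|^2$. By Eq.~\eqref{eq:micro}, there is a number $c$ with $0\le c<x_{\min}$ such that every
edge has cosine at least $-c$. The remaining edges therefore contribute at least
$-c\sum_{j<k}(z_j-z_k)^2=-cn|z|^2$. Altogether,
\[
H(u)\ge n^2Q(y)+n(x_{\min}-c)|z|^2.
\]
By Eq.~\eqref{eq:macro}, this is positive unless $u$ is constant. Since $V$ is invariant under a common
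rotation, $\theta$ is a strict local minimum up to that rotation. This proves Lemma~\ref{lem:blowup}.\qed

\begin{thebibliography}{99}

\bibitem{Taylor} R. Taylor, ``There is no non-zero stable fixed point for dense networks in the homogeneous
Kuramoto model,'' J. Phys. A \textbf{45}, 055102 (2012).

\bibitem{KST} M. Kassabov, S. H. Strogatz, and A. Townsend, ``Sufficiently dense Kuramoto networks are
globally synchronizing,'' Chaos \textbf{31}, 073135 (2021).

\bibitem{LZ} S. Lepsveridze and S. Zhang, ``Graphs with connectivity $3/4-\varepsilon$ are globally
synchronizing,'' arXiv:2608.20010 (2026).

\bibitem{OKupper} K. P. O'Keeffe, ``Below 3/4: the critical connectivity of Kuramoto networks is at most
0.717,'' arXiv:2611.40684 (2026).

\bibitem{WSG} D. A. Wiley, S. H. Strogatz, and M. Girvan, ``The size of the sync basin,'' Chaos \textbf{16},
015103 (2006).

\bibitem{CM} E. A. Canale and P. Monz\'on, ``Exotic equilibria of Harary graphs and a new minimum degree
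lower bound for synchronization,'' Chaos \textbf{25}, 023106 (2015).

\bibitem{TSS} A. Townsend, M. Stillman, and S. H. Strogatz, ``Dense networks that do not synchronize and
sparse ones that do,'' Chaos \textbf{30}, 083142 (2020).

\bibitem{YTT} R. Yoneda, T. Tatsukawa, and J. Teramae, ``The lower bound of the network connectivity
guaranteeing in-phase synchronization,'' Chaos \textbf{31}, 063124 (2021).

\bibitem{Canale} E. A. Canale, ``From weighted to unweighted graphs in synchronizing graph theory,''
arXiv:2209.06362 (2022).

\bibitem{OK} K. P. O'Keeffe, ``Beyond 11/16: dense Kuramoto networks that resist synchrony,''
arXiv:2610.21271 (2026).

\bibitem{OKexact} K. P. O'Keeffe, ``The critical connectivity of Kuramoto networks is $0.6929077\ldots$,''
arXiv:2612.25900 (2026).

\bibitem{Huang} T.-C. Huang, ``A formally verified proof of the critical connectivity of Kuramoto
networks,'' arXiv:2612.29420 (2026).

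\bibitem{DCJ} R. Delabays, T. Coletta, and P. Jacquod, ``Multistability of phase-locking and topological
winding numbers in locally coupled Kuramoto models on single-loop networks,'' arXiv:1512.04266 (2015).

\bibitem{MTW} D. Manik, M. Timme, and D. Witthaut, ``Cycle flows and multistability in oscillatory
networks,'' arXiv:1611.09825 (2016).

\end{thebibliography}

\end{document}
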